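# Refitting On All Patients In A Covariate-adjusted Response-adaptive RCT: Leverage-corrected Weights Yield Unbiased And Second-order Optimal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a covariate-adjusted, response-adaptive (CARA) randomized controlled trial (RCT), the response model can be refitted on all patients with inverse probability weights, as in Zheng, Chambaz and van der Laan (2015). Inference then requires a small model. Alternatively, each patient can be adjusted with a model fitted on earlier patients only. This tolerates large models but wastes information. We ask whether the dilemma is an artefact of the weights.

For penalized least squares, it is. We replace the weight $1/g$ by $(1-h)/(g-h)$, where $h$ is a leverage computed as if the responses of all later patients were available in both arms, and we add a safeguard for influential patients. The resulting substitution estimator of the treatment effect is exactly unbiased under every CARA design with probabilities bounded away from 0 and 1, however mis-specified the model. When the design and the complete-data fit converge, it is asymptotically Gaussian as soon as the effective dimension $d$ is $o(n)$. No entropy, smoothness or leverage condition is needed. For a correct model, its mean squared distance to the oracle estimator is $O(d/n^2)$. In stratified trials it attains the minimax constant, which every estimator of the second kind misses by a factor of at least $\log(n/d)$. With the usual weights, adaptivity alone can invalidate inference when $d\gg n^{2/3}$.

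# 1 Introduction

## 1.1 Which weights should a CARA RCT be analyzed with?

In a CARA RCT, the $i$th patient is randomized according to a scheme $g_i$ that depends on the data accrued so far. Zheng, Chambaz and van der Laan (2015), henceforth ZCL, fit a growing working model by minimizing an empirical risk with weights proportional to $1/g_i$. They plug a fluctuation of the fit into the definition of the marginal treatment effect. This targeted minimum loss estimator (TMLE) is asymptotically Gaussian under bracketing conditions of Donsker type.

The weights $1/g_i$ make the *risk* unbiased. The estimator, however, depends on the *minimizer* of the risk, and the bias of the minimizer grows with the model. Can the weights be chosen so that the minimizer is unbiased, for a response-adaptive design over which the analyst has no control? If so, how large may the model be, and what is the cost in precision?

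We answer these questions for the least squares loss with any quadratic penalty. Such weights exist and are explicit. The model may have any effective dimension $o(n)$ (Theorem 1). In the setting where we can compute the minimax second-order risk, the correction costs nothing, even in the constant (Theorems 2 and 3).

## 1.2 Literature review

Weighted refitting after an adaptive trial is studied by Chambaz and van der Laan (2014) and ZCL. Bibaut et al. (2021) give risk bounds for the weighted fit. Shen et al. (2026) analyze a full-sample ridge estimator under a stability condition on the design.

The standard way to avoid complexity conditions is the *sequential* augmented inverse probability weighted (AIPW) estimator, which adjusts each patient with a model trained on the past (van der Laan, 2008; Hadad et al., 2021; Li and Zhao, 2026). It is unbiased, and its excess variance is governed by an online regression regret (Lee and Ma, 2024). Theorem 3 shows that we improve on this whole class. Cross-fitting is available when the trial is run in batches designed for it (Li and Simchi-Levi, 2026).

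For non-adaptive trials, Lei and Ding (2021) prove asymptotic normality of regression adjustment when $d=o(n^{1/2})$, and up to about $n^{2/3}$ after a bias correction. Lu, Yang and Wang (2025) go to higher dimensions. Chang, Middleton and Aronow (2024) and Abadie et al. (2025) construct exactly unbiased estimators. These works use the independence or exchangeability of the assignments, which response-adaptation destroys.

Two ideas from randomized linear algebra are closest to our construction. In reverse iterative volume sampling (Dereziński and Warmuth, 2018), the Sherman–Morrison formula shows that the least squares solution is a martingale as rows are deleted. There the deletion probabilities are chosen by the algorithm, whereas ours are imposed by the trial. Niu et al. (2025) subtract the leverage from the expected sampling frequency of a row, which approximately debiases an inverse Gram matrix under independent sampling. See Niu et al. (2026) for least squares. Our weights are a sequential and exact relative of theirs.

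## 1.3 Organization of the article

Section 2 defines the estimator and states the main results, on which Section 3 comments. Section 4 presents their building blocks. Section 5 gives lower bounds in stratified trials, and Section 6 is a discussion. Proofs are in the appendix.

# 2 Inference from a CARA RCT using leverage-corrected weights

## 2.1 Model, statistical parameter, oracle estimator

We observe $\mathbf O_n\equiv(O_1,\dots,O_n)$, where $O_i\equiv(W_i,A_i,Y_i)$, $A_i\in\{0,1\}$ and $Y_i\in[0,1]$. The covariates $W_i$ are i.i.d. The treatment $A_i$ is drawn from $g_i(\cdot|W_i)$, where $g_i$ is a known function of $\mathbf O_{i-1}$ and may also depend on $n$. The response is drawn from a fixed conditional law given $(A_i,W_i)$, with mean $Q_{Y,0}$ and variance $\sigma_0^2$. The parameter is $\psi_0\equiv E\{Q_{Y,0}(1,W)-Q_{Y,0}(0,W)\}$.

We realize this law as follows. First draw i.i.d. triples $X_i\equiv(W_i,Y_i(0),Y_i(1))$, with $Y_i(0)$ and $Y_i(1)$ independent given $W_i$. Then draw $A_1,\dots,A_n$ in turn and set $Y_i=Y_i(A_i)$. We write $E_X$ and $E_W$ for expectations given $\mathbf X_n\equiv(X_i)_{i\le n}$ and $\mathbf W_n\equiv(W_i)_{i\le n}$.

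For a function $Q_Y$ and a scheme $g$, let

$$D(Q_Y,g)(O)\equiv Q_Y(1,W)-Q_Y(0,W)+\frac{2A-1}{g(A|W)}\,(Y-Q_Y(A,W)),$$

and let $\psi_n(Q_Y)\equiv n^{-1}\sum_iD(Q_Y,g_i)(O_i)$. The *oracle estimator* is $\psi_n^0\equiv\psi_n(Q_{Y,0})$. The *second-order risk* of an estimator $\tilde\psi_n$ is

$$\Delta_n(\tilde\psi_n)\equiv n^2E(\tilde\psi_n-\psi_n^0)^2 .$$

A *sequential AIPW estimator* has the form $n^{-1}\sum_iD(\hat Q_i,g_i)(O_i)$, where $\hat Q_i$ is bounded and computed from $(\mathbf O_{i-1},\mathbf W_n)$.

## 2.2 Working models

The working model consists of features $\phi_i\equiv\phi(W_i)\in\mathbb R^p$ and a penalty matrix $\Lambda\succeq0$. The integer $p$, the map $\phi$ and $\Lambda$ may depend on $n$ and $\mathbf W_n$. Thus series, smoothing splines and kernel ridge regression are covered. We require an unpenalized intercept: some $\beta^\star$ satisfies $\Lambda\beta^\star=0$ and $\phi_i^\top\beta^\star=1$ for all $i$.

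Set $M_0\equiv\Lambda+\sum_i\phi_i\phi_i^\top$. Restricting to its range if necessary, we take $M_0$ invertible. The hat matrix $H_{ij}\equiv\phi_i^\top M_0^{-1}\phi_j$ satisfies $0\preceq H\preceq\mathrm{Id}$. Since also $\sum_i\phi_i=M_0\beta^\star$,

$$\sum_iH_{ij}^2\le H_{jj},\qquad \sum_iH_{ij}=1. \tag{1}$$

The effective dimension, maximal leverage and approximation error are

$$d_n\equiv\operatorname{tr}H,\qquad\kappa_n\equiv\max_iH_{ii},$$

$$\alpha_n\equiv\sum_{a=0,1}\min_\beta\Big\{\sum_i(Q_{Y,0}(a,W_i)-\phi_i^\top\beta)^2+\beta^\top\Lambda\beta\Big\}.$$

## 2.3 Weights and substitution estimator

The following recursion is run after the trial, once for each arm $a$. We omit $a$ from the notation. Let $B_i\equiv\mathbf 1\{A_i=a\}$ and $\pi_i\equiv g_i(a|W_i)$. For $i=1,\dots,n$, compute

$$K_{ji}\equiv\phi_j^\top M_{i-1}^{-1}\phi_i,\qquad h_i\equiv K_{ii},\qquad c_i\equiv\sum_{j=1}^nK_{ji},\qquad k_i\equiv\sum_{j=1}^nK_{ji}^2 .$$

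Call patient $i$ *regular* if $\max(h_i,k_i)\le\pi_i/4$ and $|c_i-1|\le1$. Define

$$(w_i,\tilde Y_i)\equiv\begin{cases}\Big(B_i\,\dfrac{1-h_i}{\pi_i-h_i},\ Y_i\Big)&\text{if $i$ is regular},\\[2mm] \big(1,\ B_iY_i/\pi_i\big)&\text{otherwise},\end{cases} \tag{2}$$

and update $M_i\equiv M_{i-1}+(w_i-1)\phi_i\phi_i^\top$. Finally, let

$$\beta_n\equiv\arg\min_\beta\Big\{\sum_iw_i(\tilde Y_i-\phi_i^\top\beta)^2+\beta^\top\Lambda\beta\Big\},\qquad\hat Q_Y(a,w)\equiv\phi(w)^\top\beta_n .$$

Our estimators of $\psi_0$ and of the asymptotic variance are

$$\hat\psi_n\equiv\frac1n\sum_i\big(\hat Q_Y(1,W_i)-\hat Q_Y(0,W_i)\big),\qquad\Sigma_n\equiv\frac1n\sum_i\big(D(\hat Q_Y,g_i)(O_i)-\hat\psi_n\big)^2 .$$

We denote by $\beta_0\equiv M_0^{-1}\sum_i\phi_iY_i(a)$ the infeasible *complete-data fit* in arm $a$.

## 2.4 Finite-sample bounds and asymptotics

*Positivity.*

**A1.** There is a constant $\delta>0$ such that $\delta\le g_i\le1-\delta$ for all $i$.

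*Complexity.*

**A2.** It holds that $d_n=o_P(n)$.

*Existence of limits.*

**A3.** There is a fixed scheme $g^*$ such that $n^{-1}\sum_iE(g_i(1|W_i)-g^*(1|W_i))^2\to0$.

**A4.** There is a fixed function $Q_Y^*$, square integrable in each arm, such that $n^{-1}\sum_i(\phi_i^\top\beta_0-Q_Y^*(a,W_i))^2=o_P(1)$ for $a=0,1$.

Let $\Sigma^*$ be the variance of $D(Q_Y^*,g^*)(O)$ under the fixed design $g^*$. Below, $C$ is a universal constant and $C_\delta$ depends only on $\delta$.

**Theorem 1** (unbiasedness and central limit theorem). *Assume* **A1**.

*(i) For every $n$, $E_X\hat\psi_n=n^{-1}\sum_i(Y_i(1)-Y_i(0))$. Hence $E\hat\psi_n=\psi_0$.*

*(ii) For every $n$, $\ n^2E_W(\hat\psi_n-\psi_n^0)^2\le C\delta^{-2}(d_n+\alpha_n)$.*

*(iii) If* **A2**–**A4** *also hold, then $\hat\psi_n=\psi_n(Q_Y^*)+o_P(n^{-1/2})$ and $\Sigma_n=\Sigma^*+o_P(1)$. If moreover $\Sigma^*>0$, then $\sqrt{n/\Sigma_n}\,(\hat\psi_n-\psi_0)$ converges in law to $N(0,1)$.*

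The constant in (ii) can be made sharp. For $\gamma_1\in[\delta,1-\delta]$ and $\gamma_0\equiv1-\gamma_1$, let

$$L(\gamma)\equiv\frac14\sum_{a=0,1}\frac{1-\gamma_a}{\gamma_a^2},\qquad\rho_i^2\equiv E_W(g_i(1|W_i)-\gamma_1)^2 .$$

**Theorem 2** (second-order risk). *Assume* **A1** *and $\alpha_n=0$. For every $n$ and every such $\gamma$,*

$$n^2E_W(\hat\psi_n-\psi_n^0)^2\le L(\gamma)\,d_n+C_\delta\Big(d_n\sqrt{\kappa_n}+\sum_iH_{ii}\rho_i\Big).$$

The last term is negligible relative to $d_n$ when the leverages are $O(d_n/n)$, **A2** holds and the schemes converge to $\gamma$. Section 5 shows that $L(\gamma)$ cannot be improved.

The second-order risk translates into variance. Let $V(g)$ be the variance of $D(Q_{Y,0},g)(O)$ under the fixed design $g$. It is minimized by the Neyman design $g_0(a|w)\propto\sigma_0(a,w)$, which ZCL target. The price of learning $g_0$ is $\mathcal R_n\equiv\sum_iE\{V(g_i)-V(g_0)\}$.

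**Corollary 1** (excess variance). *Assume* **A1** *and $\sigma_0>0$. Then*

$$n^2\operatorname{Var}(\hat\psi_n)-nV(g_0)\le\Big(\sqrt{\mathcal R_n}+\sqrt{\Delta_n(\hat\psi_n)}\Big)^2\le2\mathcal R_n+C\delta^{-2}E(d_n+\alpha_n).$$

*For a sequential AIPW estimator $\tilde\psi_n$, the corresponding excess equals $\mathcal R_n+\Delta_n(\tilde\psi_n)$.*

# 3 Comments on Section 2

## 3.1 A closer look at the weights

In $M_{i-1}$, the patients enrolled before $i$ carry their final weights. The others carry weight 1, as if all of them were observed in arm $a$. Giving patient $i$ the weight $w$ moves the fit in proportion to $(w-1)/(1+(w-1)h_i)$. This is a concave function of $w$, so a weight of mean 1 produces a drift. Among weights that vanish when $B_i=0$, the first line of (2) is the only one that centers this quantity.

That weight explodes as $h_i$ approaches $\pi_i$, hence the second line of (2), which also preserves unbiasedness. By Proposition 4, if $\kappa_n\log^2n\to0$ then all patients are regular with probability tending to one. In that case $\hat Q_Y$ is an ordinary weighted regression within each arm. No fluctuation step is needed, and the recursion costs $O(np^2)$ operations once $M_0$ is inverted.

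## 3.2 On the assumptions

Assumption **A1** is also made by ZCL, and **A3** follows from the conclusion of their Proposition 2. Parts (i) and (ii) of Theorem 1 do not require the design to converge.

Assumption **A4** concerns least squares on i.i.d. data and does not involve the design. It allows $Q_Y^*\ne Q_{Y,0}$. By (9) below, it holds with $Q_Y^*=Q_{Y,0}$ whenever $d_n+\alpha_n=o_P(n)$.

For instance, take $\Lambda=0$ and any nested feature spaces of dimension $o(n)$ that contain the constants and have a dense union in $L^2$. Under **A1** and **A3**, the asymptotic variance of $\hat\psi_n$ is then $V(g^*)$, for every law of $W$ and every measurable $Q_{Y,0}$.

# 4 Building blocks of Theorems 1 and 2

Fix an arm $a$ and assume **A1**. Write $y_i\equiv Y_i(a)$ and $\zeta_i\equiv B_i/\pi_i-1$. Let $E_i$ be the expectation given $(\mathbf X_n,A_1,\dots,A_i)$. Martingales and predictability refer to this filtration. Thus $E_{i-1}\zeta_i=0$ and $E_{i-1}\zeta_i^2=v_i\equiv(1-\pi_i)/\pi_i$.

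Let $I_i$ indicate that patient $i$ is not regular. Set $\omega_i\equiv1/(1-h_i)$ if $I_i=0$, and $\omega_i\equiv0$ otherwise. We interpolate between $\beta_0$ and $\beta_n$ by

$$\beta_i\equiv M_i^{-1}\Big(\sum_{j\le i}w_j\phi_j\tilde Y_j+\sum_{j>i}\phi_jy_j\Big),$$

and we set $r_i\equiv\omega_i(y_i-\phi_i^\top\beta_{i-1})+I_iy_i$. Only the last term of the sequence $(\beta_i)$ is observable.

**Proposition 1** (the fit is a martingale). *Each $M_i$ is positive definite, and*

$$M_i^{-1}-M_{i-1}^{-1}=-\zeta_i\omega_iM_{i-1}^{-1}\phi_i\phi_i^\top M_{i-1}^{-1},\qquad\beta_i-\beta_{i-1}=\zeta_ir_iM_{i-1}^{-1}\phi_i. \tag{3}$$

*Consequently $E_X\beta_n=\beta_0$, and*

$$\sum_i\hat Q_Y(a,W_i)=\sum_iy_i+\sum_i\zeta_ic_ir_i. \tag{4}$$

Let $e_i\equiv y_i-\phi_i^\top\beta_0$ and $\Gamma\equiv\sum_iH_{ii}(1+e_i^2)$.

**Proposition 2** (first-order expansion). *For every value of $\mathbf X_n$,*

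$$E_X\sum_i(c_ir_i-e_i)^2+E_X\sum_i\big(\phi_i^\top(\beta_n-\beta_0)\big)^2\le C\,\Gamma/\delta .$$

No concentration of $M_i$ is used here. Patients not yet processed still have weight 1, so their Gram matrix is dominated by the current one. This makes the propagation of errors a contraction (Lemma 1).

**Proposition 3** (second-order expansion). *Suppose that $\alpha_n=0$ and $\kappa_n\le\delta/16$. Let $\varepsilon_i\equiv y_i-Q_{Y,0}(a,W_i)$ and*

$$T_j\equiv\sum_{i<j}\zeta_iH_{ij}(\varepsilon_i+\varepsilon_j)+\sum_{i=1}^nH_{ij}\varepsilon_i .$$

*Then $E_W\sum_j(c_jr_j-\varepsilon_j+T_j)^2\le C_\delta\,\kappa_nd_n$.*

**Proposition 4** (irregular patients are rare). *Given $\mathbf X_n$, the probability that some patient is not regular is at most $Cn\exp(-C^{-1}\sqrt{\delta/\kappa_n})$.*

# 5 Example: a CARA RCT with many strata

Let $W$ be uniform on $[0,1]$, cut into $d$ equal strata. Take the stratum indicators as features and $\Lambda=0$. Let $\mathcal M_d$ be the set of laws under which $Y$ is Bernoulli with a mean $\theta_{ak}$ that depends only on the arm $a$ and the stratum $k$. On $\mathcal M_d$, we have $\alpha_n=0$ and $d_n\le d$.

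**Theorem 3** (lower bounds). *Let $d=o(n)$, and let the design be $g_i(a|\cdot)=\gamma_a$ for all $i$.*

*(i) Every estimator satisfies $\sup_{\mathcal M_d}\Delta_n\ge(1-o(1))\,L(\gamma)\,d$.*

*(ii) Every sequential AIPW estimator satisfies $\sup_{\mathcal M_d}\Delta_n\ge(1-o(1))\,L(\gamma)\,d\log(n/d)$.*

*Moreover, for all $n$ and $d$ and under any design meeting* **A1**, *every sequential AIPW estimator satisfies $\sup_{\mathcal M_d}\Delta_n\ge(\delta/3)\,d\log(1+n/(2d))$.*

If $d\log(2d)=o(n)$, Chernoff's bound gives $\kappa_n\le2d/n$ with probability tending to one. Theorem 2 then shows that $\hat\psi_n$ attains the bound in (i). It keeps the risk bound $(1+o(1))L(\gamma)d$ under every CARA design that converges to $\gamma$ in the sense of **A3**. Under an arbitrary design meeting **A1**, its risk is $O(d)$, against order at least $d\log(n/d)$ for sequential AIPW.

The correction of the weights is needed even when the model is right. Let $\psi_n^*$ be the TMLE of ZCL, fitted on all $n$ patients, with the saturated working model taking values in $[1/4,3/4]$.

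**Proposition 5** (failure of inverse probability weights). *Let $Y$ be uniform on $[1/4,3/4]$ given $(A,W)$, so that $\psi_0=0$ and $g_0=1/2$. If $n^{2/3}\ll d\ll n$, there are CARA designs with $\max_{i\le n}\|g_i-g_0\|_\infty\to0$ under which $\sqrt n(\psi_n^*-\psi_0)\to+\infty$ in probability.*

In the same trials, Theorem 1 shows that $\hat\psi_n$ is unbiased and efficient.

# 6 Discussion

For quadratic losses, the Donsker-type conditions attached to full-sample refitting are a consequence of the inverse probability weights. With leverage-corrected weights, the substitution estimator is unbiased like sequential AIPW, and it avoids the logarithmic cost of learning the response online.

The results have limits. Identity (3) uses the fact that changing one weight moves a least squares fit along a line, so we obtain nothing for the logistic loss or the $\ell^1$ penalty. Linear fits may leave $[0,1]$. The sharp constant concerns limiting schemes that do not depend on the covariates, and for other designs we prove only the bound of Theorem 1(ii). The thresholds defining regular patients were chosen for the proofs, and we have not studied them numerically.

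# A Appendix

We write $x\lesssim y$ for $x\le Cy$, and $|\cdot|$ for the Euclidean norm. For a random sequence $b=(b_i)_{i\le n}$, let $\|b\|^2\equiv E_X\sum_ib_i^2$. Products of sequences are taken coordinatewise. For predictable $b$, define

$$(\mathcal Kb)_j\equiv\sum_{i<j}\zeta_ib_iK_{ji}.$$

Given $\mathbf X_n$ the sample space is finite, so all conditional moments exist.

Set $u_i\equiv\omega_ic_i\in[0,8/3]$. A regular patient has $(1-h_i)^2\ge1-\pi_i$. Therefore

$$v_i\omega_i^2\le(1-I_i)/\pi_i,\qquad v_i\omega_i^2\max(h_i,k_i)\le1/4,\qquad v_iu_i^2\le4/\delta. \tag{5}$$

Section A.1 uses Lemmas 1 and 2 of Section A.2, which rely only on Proposition 1.

## A.1 Main proofs

*Proof of Proposition 1.* If $I_i=1$, then $M_i=M_{i-1}$ and $\tilde Y_i-y_i=\zeta_iy_i$, which gives (3).

Suppose that $I_i=0$. Since $w_i\ge0$, we have $M_i\succeq(1-h_i)M_{i-1}\succ0$. Checking the cases $B_i=0$ and $B_i=1$ separately gives

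$$\frac{w_i-1}{1+(w_i-1)h_i}=\frac{\zeta_i}{1-h_i}.$$

The first identity in (3) is now the Sherman–Morrison formula. The second follows from

$$M_i(\beta_i-\beta_{i-1})=(w_i-1)\phi_i(y_i-\phi_i^\top\beta_{i-1}),\qquad M_i^{-1}\phi_i=\frac{M_{i-1}^{-1}\phi_i}{1+(w_i-1)h_i}.$$

All factors in (3) other than $\zeta_i$ are predictable, so both sequences are martingales. To get (4), multiply the second identity by $\sum_j\phi_j^\top$, sum over $i$, and note that $\sum_j\phi_j^\top\beta_0=\sum_jy_j$ by (1). □

*Proof of Proposition 2.* Let $f_j\equiv\phi_j^\top(\beta_{j-1}-\beta_0)$. Then $r=\omega(e-f)+Iy$, and (3) gives

$$f=\mathcal Kr=-\mathcal K(\omega f)+\mathcal K(\omega e+Iy). \tag{6}$$

The vector $e$ is fixed given $\mathbf X_n$. Hence Lemma 1 and Lemma 2(a) yield

$$\|f\|^2\lesssim\delta^{-1}\sum_i(1+e_i^2)E_Xh_i=\Gamma/\delta.$$

Next, $cr-e=(u-1)e-uf+Icy$. By Lemma 2(e) and the bound on $\|f\|$, each of the three terms has squared norm $\lesssim\Gamma/\delta$.

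Finally, by (3) and the orthogonality of martingale increments,

$$E_X\sum_j\big(\phi_j^\top(\beta_n-\beta_0)\big)^2=E_X\sum_iv_ik_ir_i^2 .$$

Since $r_i^2\le2\omega_i^2(e_i^2+f_i^2)+I_i$, (5) bounds this by $\delta^{-1}\sum_i(1+2e_i^2)E_Xk_i+\|f\|^2/2$. Lemma 2(d) concludes. □

*Proof of Theorem 1.* Part (i) follows from (4). Integrability follows from Proposition 2, because $|e|^2\le n$ and so $\Gamma\le2n$.

Fix a function $Q_Y$. In arm $a$, let $q_i\equiv Q_Y(a,W_i)$ and $\varepsilon\equiv y-q$. Up to the sign $2a-1$, arm $a$ contributes $\sum_iy_i+\sum_i\zeta_i\varepsilon_i$ to $n\psi_n(Q_Y)$. By (4), with superscripts indicating the arm,

$$n(\hat\psi_n-\psi_n(Q_Y))=\sum_a(2a-1)\sum_i\zeta_i^a(c_i^ar_i^a-\varepsilon_i^a). \tag{7}$$

Use $v_i\le1/\delta$, Proposition 2 and the inequality $\Gamma\le d_n+2\sum_iH_{ii}\varepsilon_i^2+2|e-\varepsilon|^2$. They give

$$n^2E_X(\hat\psi_n-\psi_n(Q_Y))^2\lesssim\delta^{-2}\sum_a\Big(d_n+\sum_iH_{ii}(\varepsilon^a_i)^2+|e^a-\varepsilon^a|^2\Big). \tag{8}$$

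*Part (ii).* Take $Q_Y=Q_{Y,0}$. Given $\mathbf W_n$, the $\varepsilon_i$ are independent, centered and bounded by 1, and $e-\varepsilon=(\mathrm{Id}-H)q-H\varepsilon$. Moreover $|(\mathrm{Id}-H)q|^2\le q^\top(\mathrm{Id}-H)q$, which is the minimum appearing in the definition of $\alpha_n$. Hence

$$E_W|e-\varepsilon|^2\le\alpha_n+d_n. \tag{9}$$

Together with (8), this proves (ii).

*Part (iii).* Take $Q_Y=Q_Y^*$. By **A4**, $|e-\varepsilon|^2=o_P(n)$. For every $t>0$,

$$\sum_iH_{ii}\varepsilon_i^2\le td_n+\sum_i\varepsilon_i^2\mathbf 1\{\varepsilon_i^2>t\}.$$

The $\varepsilon_i^2$ are i.i.d. and integrable, so the left side is $o_P(n)$ by **A2**. Thus (8) gives the expansion, and $\Gamma=o_P(n)$.

The variables $D_i\equiv D(Q_Y^*,g_i)(O_i)-\psi_0$ are martingale differences for the filtration generated by the observations. They are dominated by a fixed square integrable function of $W_i$, which yields the Lindeberg condition. Their conditional variances are

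$$\Sigma^*+\sum_aE\Big[(Y(a)-Q_Y^*(a,W))^2\Big(\frac1{g_i(a|W)}-\frac1{g^*(a|W)}\Big)\Big],$$

where the expectation is over a new patient with $g_i$ held fixed. By **A1**, **A3** and truncation of the squared residual, their average tends to $\Sigma^*$ in $L^1$. The martingale central limit theorem gives $n^{-1/2}\sum_iD_i\Rightarrow N(0,\Sigma^*)$. Since the $D_i^2$ are uniformly integrable, the martingale weak law gives $n^{-1}\sum_iD_i^2=\Sigma^*+o_P(1)$.

Proposition 2 and **A4** imply $\sum_{a,i}(\hat Q_Y-Q_Y^*)^2(a,W_i)=o_P(n)$. Hence $\sum_i(D(\hat Q_Y,g_i)(O_i)-\hat\psi_n-D_i)^2=o_P(n)$, and $\Sigma_n=\Sigma^*+o_P(1)$. Slutsky's lemma concludes. □

*Proof of Proposition 3.* In this proof, constants may depend on $\delta$, and expectations and norms are taken under $E_W$. Lemmas 1 and 2 remain valid by averaging. Define

$$S_j\equiv\sum_{i<j}\zeta_iH_{ij},\qquad F_j\equiv\sum_{i<j}\zeta_i\varepsilon_iH_{ij},\qquad G\equiv H\varepsilon .$$

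Then $T=S\varepsilon+F+G$. Also $e=\varepsilon-G$, because $\alpha_n=0$. The Azuma–Hoeffding inequality and (1) give

$$E(S_j^4+F_j^4+G_j^4)\lesssim H_{jj}^2\le\kappa_nH_{jj}. \tag{10}$$

Call a sequence $b$ *small* if $\|b\|^2\lesssim\kappa_nd_n$. By (10), $S^2$ and $(F+G)^2$ are small. By Lemma 2(c), so is $h$.

*Step 1: $c-1+S$ is small.* By (12) below,

$$c_j-1+S_j=-\sum_{i<j}\zeta_i\{u_i(K_{ji}-H_{ji})+(u_i-1)H_{ji}\}.$$

Its second moment is $\lesssim\kappa_nH_{jj}$, by Lemma 2(c), Lemma 2(e) and (1).

*Step 2: $I$, $Ic$ and $u-1+S$ are small.* We have $k_j\le\delta/8+2\sum_l(K_{lj}-H_{lj})^2$. Considering the three ways in which a patient can fail to be regular,

$$I_j\lesssim h_j^2+\sum_l(K_{lj}-H_{lj})^2+(c_j-1+S_j)^2+S_j^4 .$$

So $I$ is small, by Lemma 2(c) and Step 1. The two other claims follow from

$$I_jc_j^2\lesssim I_j+(c_j-1+S_j)^2+S_j^4,\qquad|u_j-c_j|\le3h_j+I_j|c_j| .$$

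*Step 3: $f-F$ is small.* Rewrite (6) as

$$f-F=-\mathcal K(\omega(f-F))+\mathcal Kb+(\mathcal K\varepsilon-F),\qquad b\equiv(\omega-1)\varepsilon-\omega(F+G)+Iy .$$

Since $|\omega_i-1|\lesssim h_i+I_i$ and $h_i\le1$, we have $h_ib_i^2\lesssim h_i^2+I_i+(F_i+G_i)^4$. Thus $\mathcal Kb$ is small by Lemma 1(a). Next, $\|\mathcal K\varepsilon-F\|^2\lesssim\sum_{i,j}E(K_{ji}-H_{ji})^2$, so $\mathcal K\varepsilon-F$ is small by Lemma 2(c). Lemma 1(b) gives the claim.

*Step 4: conclusion.* We have the identity

$$cr-\varepsilon+T=(u-1+S)\varepsilon-u(f-F)+Icy-(u-1)(F+G).$$

The first three terms are small. Since $|u_j-1|\le2$, distinguishing whether $|S_j|\ge|u_j-1|/2$ gives

$$(u_j-1)^4\le16(u_j-1+S_j)^2+16S_j^4.$$

Hence $(u-1)^2$ is small. So is the last term, which is at most $(u-1)^2+(F+G)^2$ in absolute value. □

*Proof of Theorem 2.* If $\kappa_n>\delta/16$, the claim follows from Theorem 1(ii). Otherwise let $Z^a\equiv\sum_j\zeta_j^aT_j^a$. By (7) and Proposition 3,

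$$E_W\big(n(\hat\psi_n-\psi_n^0)+Z^1-Z^0\big)^2\le C_\delta\kappa_nd_n .$$

It therefore suffices to show that $E_W(Z^1-Z^0)^2\le L(\gamma)d_n+C_\delta\sum_iH_{ii}\rho_i$, a quantity that is at most $C_\delta d_n$.

Whatever the design, $E_{i-1}(\zeta_i^0\zeta_i^1)=-1$. Hence $E_X(Z^0Z^1)=-\sum_jE_X(T_j^0T_j^1)$, and

$$E_X(T_j^0T_j^1)=G_j^0G_j^1-\sum_{i<j}H_{ij}^2(\varepsilon_i^0+\varepsilon_j^0)(\varepsilon_i^1+\varepsilon_j^1).$$

Given $\mathbf W_n$, the vectors $\varepsilon^0$ and $\varepsilon^1$ are independent and centered. So $E_W(Z^0Z^1)=0$.

In arm $a$, let $\bar v\equiv(1-\gamma_a)/\gamma_a$, so that $E_W(v_j-\bar v)^2\le\delta^{-4}\rho_j^2$. The Cauchy–Schwarz inequality and (10) give

$$E_W(Z^a)^2=\sum_jE_W(v_jT_j^2)\le\bar v\sum_jE_WT_j^2+C_\delta\sum_jH_{jj}\rho_j .$$

Since $E_W\varepsilon_i^2\le1/4$ and $\sum_{i<j}H_{ij}^2\le d_n/2$,

$$\begin{aligned}\sum_jE_WT_j^2&=\sum_{i<j}H_{ij}^2E_W\{v_i(\varepsilon_i+\varepsilon_j)^2\}+E_W|G|^2\\&\le\frac{(1+\bar v)d_n}4+C_\delta\sum_iH_{ii}\rho_i .\end{aligned}$$

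It remains to note that $\bar v(1+\bar v)=(1-\gamma_a)/\gamma_a^2$. □

*Proof of Corollary 1.* Set

$$Z_0\equiv\sum_i(D(Q_{Y,0},g_0)(O_i)-\psi_0),\qquad Z_1\equiv n(\psi_n^0-\psi_0),\qquad R\equiv n(\hat\psi_n-\psi_n^0).$$

Let $s(O)\equiv(2A-1)(Y-Q_{Y,0}(A,W))/g_0(A|W)$. Its conditional variance given $(A,W)$ is $(\sigma_0(0,W)+\sigma_0(1,W))^2$, which does not depend on $A$. Computing martingale covariances gives $EZ_0^2=E(Z_0Z_1)=nV(g_0)$ and $EZ_1^2=\sum_iEV(g_i)$. Thus $Z_1-Z_0$ is orthogonal to $Z_0$ and has second moment $\mathcal R_n$.

We claim that $E(RZ_0)=0$. As $E_WR=0$, it suffices to prove that $E(R\sum_is(O_i))=0$. Let $s_\eta\equiv s\,\mathbf 1\{\eta\le g_0(1|W)\le1-\eta\}$, which is bounded. For small $|t|$, multiply the conditional law of $Y$ by $1+ts_\eta$. Keep $R$ as the same function of $\mathbf O_n$. It is a difference of two unbiased estimators under the new law too, so

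$$E\Big\{R\prod_i(1+ts_\eta(O_i))\Big\}=0.$$

The coefficient of $t$ in this polynomial vanishes. Letting $\eta\to0$ proves the claim.

Therefore $n^2\operatorname{Var}(\hat\psi_n)=EZ_0^2+E(Z_1-Z_0+R)^2$. Minkowski's inequality and Theorem 1(ii) give the bounds.

For a sequential AIPW estimator,

$$n(\tilde\psi_n-\psi_n^0)=-\sum_i(A_i-g_i(1|W_i))\sum_a\frac{(\hat Q_i-Q_{Y,0})(a,W_i)}{g_i(a|W_i)}. \tag{11}$$

Given $\mathbf W_n$, this is a martingale for the filtration of the observations, and its $i$th increment does not involve $Y_i$. It is thus orthogonal to $Z_1$, which proves the last statement. □

*Proof of Proposition 4.* We may assume that $t\equiv\sqrt{\kappa_n/\delta}\le1/4$. We use the matrix Freedman inequality (Tropp, 2011, Theorem 1.2). It concerns a symmetric matrix martingale of dimension at most $n$ that starts at 0. If its increments have largest eigenvalue at most $R$ and its predictable quadratic variation has norm at most $\sigma^2$, then its largest eigenvalue ever reaches $x$ with probability at most $n\exp\{-x^2/(2\sigma^2+2Rx/3)\}$.

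Let $z_i\equiv M_0^{-1/2}\phi_i$. Since $w_i-1\ge(1-I_i)\zeta_i$,

$$M_0^{-1/2}M_mM_0^{-1/2}\succeq\mathrm{Id}+\sum_{i\le m}(1-I_i)\zeta_iz_iz_i^\top .$$

Apply the inequality to minus the last sum, on the span of the $z_i$, with $R=\kappa_n$, $\sigma^2=t^2$ and $x=1/2$. The first time $\tau$ at which $M_\tau\succeq M_0/2$ fails is then finite with probability at most $ne^{-1/(10t^2)}$. For $i\le\tau$, we have $|K_{ji}|\le2\kappa_n$ and $k_i\le2h_i\le4\kappa_n\le\delta/4$.

It remains to control $c_j$. On $\{\tau=\infty\}$, we have $1-c_j=N_{j-1}$, where $N_m\equiv\sum_{i\le m\wedge\tau}\zeta_iu_iK_{ji}$. The jumps of $N$ are at most $16t^2/3\le2t$. By (5) and Lemma 2(b), $E_m(N_n-N_m)^2\le32t^2$ for all $m$.

By Kolmogorov's inequality, after any stopping time $N$ moves by $8t$ with conditional probability at most $1/2$. Each such move has size at most $10t$. Iterating, $\max_m|N_m|>1$ has probability at most $2^{-\lfloor1/(10t)\rfloor}$. A union bound over $j$ concludes. □

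*Proof of Theorem 3.* We bound suprema from below by Bayes risks, for independent priors $\theta_{ak}\sim\mathrm{Beta}(m,m)$. The likelihood factorizes, so the $\theta_{ak}$ remain independent a posteriori under any design. The expected posterior variance after a fixed number $N$ of observations is $\nu_m/(N+2m)$, where $\nu_m\equiv m/(4m+2)$.

*Part (i).* Let $N_{ak}$ count the patients in arm $a$ and stratum $k$, and let $U_{ak}$ be the sum of the $\zeta_i^a$ over stratum $k$. Then $n\psi_n^0$ equals a statistic minus $\sum_{a,k}(2a-1)U_{ak}\theta_{ak}$. The Bayes risk of any estimator is therefore at least

$$\nu_m\sum_{a,k}E\{U_{ak}^2/(N_{ak}+2m)\}.$$

The terms do not depend on $k$. As $n/d\to\infty$, $\sqrt{d/n}\,U_{ak}\Rightarrow N(0,(1-\gamma_a)/\gamma_a)$ and $dN_{ak}/n\to\gamma_a$ in probability. By Fatou's lemma, the bound is at least $(4\nu_m-o(1))L(\gamma)d$. Let $m\to\infty$.

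*Part (ii).* Let $k(i)$ be the stratum of patient $i$. By (11), the Bayes risk of a sequential AIPW estimator is at least

$$\sum_{i,a}E\Big\{\frac{1-g_i(a|W_i)}{g_i(a|W_i)}\operatorname{Var}(\theta_{a,k(i)}\mid\mathbf O_{i-1},\mathbf W_n)\Big\}.$$

Under the fixed design, Jensen's inequality bounds the expected posterior variance from below by $\nu_m/(2m+(i-1)\gamma_a/d)$. The sum of these bounds over $i$ is at least $\nu_m(d/\gamma_a)\log(1+n\gamma_a/(2md))$. Letting $n\to\infty$ and then $m\to\infty$ proves (ii).

Under a general design, the ratio in the display is at least $\delta$. Revealing both potential responses of the first $i-1$ patients can only reduce the expected posterior variance. For $m=1$, that variance is thus at least $1/\{6(2+(i-1)/d)\}$. Summing over $i$ and $a$ gives the last claim. □

*Proof of Proposition 5.* In each non-empty cell, the initial fit is the mean of the responses weighted by $1/g_i$. It already solves the score equation of the fluctuation, so $\psi_n^*$ is its plug-in.

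Choose $\eta\to0$, with $\eta\le1/2$ and $\eta\gg\max(n/d^{3/2},\sqrt{d/n})$. Condition on $\mathbf W_n$ and consider a stratum with $m\ge1$ patients, numbered $1,\dots,m$. For arm 1, let

$$U_i\equiv\sum_{j\le i}\zeta_j,\qquad Z_i\equiv\sum_{j\le i}A_j(Y_j-1/2)/\pi_j .$$

Define the design by $1/\pi_i\equiv2+\eta\operatorname{sign}(Z_{i-1})$. The strata are conditionally independent.

Write $U\equiv U_m$ and $Z\equiv Z_m$. The error $R$ of the fitted value in arm 1 satisfies $|R|\le1$ and $(m+U)R=Z$, even if the cell is empty. Iterating $mR=Z-UR$ gives

$$mR=Z-UZ/m+U^2Z/m^2-U^3R/m^2 .$$

The fourth moments of $U$ and $Z$, and hence of $mR$, are $O(m^2)$. So the last term has expectation $O(1/m)$. Each $Y_i-1/2$ is centered and independent of the past and of $A_i$. It follows that $EZ=E(UZ)=0$, and that

$$E(U^2Z)=\sum_iE(v_iZ_{i-1})=\eta\sum_iE|Z_{i-1}| .$$

Hölder's inequality gives $E|Z_i|\ge(EZ_i^2)^{3/2}/(EZ_i^4)^{1/2}\gtrsim\sqrt i$. Thus $E(mR)\ge C^{-1}\eta m^{-1/2}-C/m$.

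The assignments do not depend on the responses in arm 0. The corresponding bias therefore comes only from an empty cell, and is at most $m(2/3)^m\lesssim1/m$.

Summing over the non-empty strata, of sizes $N_k$,

$$nE_W\psi_n^*\ge C^{-1}\eta\sum_kN_k^{-1/2}-C\sum_kN_k^{-1},\qquad\operatorname{Var}(n\psi_n^*\mid\mathbf W_n)\lesssim n .$$

With probability tending to one, at least $d/2$ strata are non-empty. Convexity then gives $\sum_kN_k^{-1/2}\gtrsim d^{3/2}/\sqrt n$. Also $E\sum_kN_k^{-1}\le2d^2/n$. By the choice of $\eta$, the first term dominates the second and is much larger than $\sqrt n$. □

## A.2 Useful technical results

**Lemma 1** (contraction). *It holds that $h_i\le1$. Let $b$ and $z$ be predictable.*

*(a) $\|\mathcal Kb\|^2\le E_X\sum_iv_ih_ib_i^2\le\delta^{-1}E_X\sum_ih_ib_i^2$.*

*(b) If $z=-\mathcal K(\omega z)+t$ for some sequence $t$, then $\|z\|\le2\|t\|$.*

*Both statements remain true with $E_m$ in place of $E_X$ and all indices restricted to $\{m+1,\dots,n\}$.*

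*Proof of Lemma 1.* The weights are non-negative, so

$$M_{i-1}=\Lambda+\sum_{j<i}w_j\phi_j\phi_j^\top+\sum_{j\ge i}\phi_j\phi_j^\top\succeq\sum_{j\ge i}\phi_j\phi_j^\top .$$

Evaluating both sides at the vector $M_{i-1}^{-1}\phi_i$ gives $\sum_{j\ge i}K_{ji}^2\le h_i$. In particular $h_i^2\le h_i$. By orthogonality of martingale increments,

$$\|\mathcal Kb\|^2=E_X\sum_iv_ib_i^2\sum_{j>i}K_{ji}^2,$$

which proves (a). By (a) and (5), $\|\mathcal K(\omega z)\|\le\|z\|/2$, which proves (b). The conditional versions have the same proof. □

**Lemma 2** (moment bounds). *For all $j$ and $m$:*

*(a) $E_Xh_j=H_{jj}$.*

*(b) $E_m\sum_{i>m}K_{ji}^2\le4\phi_j^\top M_m^{-1}\phi_j$. In particular $E_X\sum_iK_{ji}^2\le4H_{jj}$.*

*(c) $E_X\sum_i(K_{ji}-H_{ji})^2\lesssim\kappa_nH_{jj}/\delta$.*

*(d) $E_Xk_j\le2H_{jj}$.*

*(e) $E_X\{(c_j-1)^2+I_j+I_jc_j^2+(u_j-1)^2\}\lesssim H_{jj}/\delta$.*

*Proof of Lemma 2.* For all $l$ and all $m<j$, (3) gives

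$$K_{lj}=\phi_l^\top M_m^{-1}\phi_j-\sum_{m<i<j}\zeta_i\omega_iK_{li}K_{ji},\qquad c_j=1-\sum_{i<j}\zeta_iu_iK_{ji}. \tag{12}$$

The second identity is the first one with $m=0$, summed over $l$ using (1). Taking $l=j$ and $m=0$ proves (a).

Fix $l$. By (12), the sequence $z_j\equiv K_{lj}$, $j>m$, satisfies the equation of Lemma 1(b) with $t_j\equiv\phi_l^\top M_m^{-1}\phi_j$. Since $M_m\succeq\sum_{j>m}\phi_j\phi_j^\top$, we have $\sum_{j>m}t_j^2\le\phi_l^\top M_m^{-1}\phi_l$. This proves (b).

For $m=0$, the same equation reads $z-t=-\mathcal K(\omega(z-t))-\mathcal K(\omega t)$, with $t_j=H_{lj}$. Lemma 1 and part (a) give

$$\|z-t\|^2\lesssim\delta^{-1}\sum_iH_{ii}H_{li}^2\le\kappa_nH_{ll}/\delta,$$

which is (c).

By (12), (5) and part (b),

$$E_Xk_j=\sum_lH_{lj}^2+\sum_{i<j}E_X(v_i\omega_i^2k_iK_{ji}^2)\le2H_{jj},$$

$$E_X(c_j-1)^2=\sum_{i<j}E_X(v_iu_i^2K_{ji}^2)\le16H_{jj}/\delta .$$

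This proves (d) and the first bound in (e). The remaining bounds follow from

$$I_j\le\frac4\delta(h_j+k_j)+(c_j-1)^2,\qquad I_jc_j^2\le2I_j+2(c_j-1)^2,$$

and $|u_j-1|\le I_j+\frac43(|c_j-1|+h_j)$. □
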